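\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{theo}{Theorem}[section]

\title{\LARGE\bf A cross moment proof of the optimality of clustered information filters for Markov jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the filtering theorem of Costa and de Saporta. The theorem concerns Markov jump linear systems with white noise and with mutually independent initial state, noise and Markov chain; state and output noises are uncorrelated, and the latter is nondegenerate. It says that coupled Riccati equations yield the minimum mean square Luenberger observer among those whose gains depend only on the current mode and on the clusters of the past modes. We show that the cross moment between the error of the Riccati observer and the error of any competitor equals the Riccati solution, whatever the competitor is. This single identity gives both the value of the error moments and their minimality in the semidefinite order. It also gives the exact loss incurred by any other feasible gains.
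\end{abstract}

\section{Introduction}
The Kalman filter \cite{Kalman60} applies to a Markov jump linear system (MJLS) whose mode is observed, but its gain depends on the whole trajectory of the mode, so a table of gains computed in advance has exponential size. The optimal Markovian filter \cite{CostaTuesta03,CFM05} uses the current mode only, at the price of a larger error. Costa and de Saporta \cite{CS} interpolated between the two by grouping the modes into clusters and letting the gain remember the clusters visited in the past. Their main result, \cite[Theorem~3.2]{CS}, obtains the optimal gains from coupled Riccati equations. The resulting filter is called the clustered information linear minimum mean square estimator (CLMMSE). A related trade-off for networked estimation is studied in \cite{Dolz14}.

The proof in \cite{CS} first derives a recursion for the second moments of the error, which is quadratic in the gain. At each step it then compares the given gains with a hybrid sequence by monotonicity, minimizes over the last gain by completing squares, and substitutes the minimizer back. For a single cluster other routes are available. One is to compute the second moment of the candidate error and to prove, in addition, that this error is orthogonal to the estimates; see \cite{CostaTuesta03} and \cite[Chapter~5]{CFM05}. The same Riccati equations also solve a dual control problem, treated in \cite{GC16} by dynamic programming and completion of squares.

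In this paper we propagate one quantity only, the \emph{cross} moment between the candidate error and the error of an arbitrary competitor. Its update is affine in the competing gain, and the formula for the candidate gain says precisely that the linear coefficient is zero. Hence the computation that evaluates the candidate also proves that it is optimal. No hybrid sequence, monotonicity argument, minimization over a gain or separate orthogonality induction is needed. The underlying principle is classical. It is a form of the orthogonality used in \cite{Kalman60,CostaTuesta03}, and statisticians know it as the fact that the covariance of an efficient estimator with any other unbiased estimator equals the variance of the efficient one \cite{Rao73,Hausman78}. Recursions for the cross covariance of two filtering errors are familiar from track fusion \cite{BarShalom81}. Our contribution is to take the constancy of the cross moment as the sole induction hypothesis. The proof uses no result from these references.

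Section~\ref{sec-problem} sets out the problem and Section~\ref{sec-proof} contains the theorem with its complete proof. Section~\ref{sec-properties} draws some consequences, including the optimality among general recursive linear estimators that is announced without proof in \cite{CS}. Our statement departs from the printed one in three places: we spell out two hypotheses used tacitly there, we do not condition the cost on the outputs, and we correct a sign. The example of Section~\ref{sec-example} shows that each change is necessary. All references to \cite{CS} are to its arXiv version.

\section{Problem formulation}\label{sec-problem}
Let $\theta$ be a Markov chain on $\{1,\ldots,N\}$ with $\pi_i=\Pr(\theta(0)=i)$ and with probability $p_{ji}$ of jumping from $j$ to $i$. The system is
\begin{equation}\label{eq-system}
x_{k+1}=A_{\theta(k)}x_k+G_{\theta(k)}w_k,\qquad
y_k=L_{\theta(k)}x_k+H_{\theta(k)}w_k,\qquad k\geq0,
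\end{equation}
where $G_iH_i'=0$ and $H_iH_i'>0$ for every $i$. The initial state has mean $\bar x$ and covariance $\Psi$, and need not be Gaussian. The noise is white: $E(w_k)=0$, $E(w_kw_k')=I$ and $E(w_kw_n')=0$ for $n\neq k$. Finally, $x_0$, the sequence $w$ and the chain $\theta$ are mutually independent.\footnote{The condition $E(w_kw_n')=0$ and the independence of $x_0$ and $\theta$ are not listed in \cite{CS}, but both are used in its proof.}

A sequence of gains $M=\{M_k,\ k\geq0\}$ defines the observer
\begin{equation}\label{eq-observer}
\wh x_{k+1}=A_{\theta(k)}\wh x_k+M_k(y_k-L_{\theta(k)}\wh x_k),\qquad \wh x_0=\bar x,
\end{equation}
whose error $\wt x_k=x_k-\wh x_k$ obeys
\begin{equation}\label{eq-error}
\wt x_{k+1}=(A_{\theta(k)}-M_kL_{\theta(k)})\wt x_k+(G_{\theta(k)}-M_kH_{\theta(k)})w_k,\qquad \wt x_0=x_0-\bar x.
\end{equation}
Fix a partition of the modes into clusters $S_1,\ldots,S_{N_C}$, and let $\rho(k)$ be the index of the cluster containing $\theta(k)$. The sequence $M$ is \emph{feasible} if each $M_k$ is a function of $(\rho(0),\ldots,\rho(k-1),\theta(k))$. For a horizon $s\geq 0$, we look for gains that attain
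\begin{equation}\label{eq-problem}
\min_{M\text{ feasible}}E\big(\|\wt x_s\|^2\,\big|\,\rho(0),\ldots,\rho(s),\theta(s)\big)
\end{equation}
almost surely. Such gains also minimize $E(\|\wt x_s\|^2)$.\footnote{The outputs $y_0,\ldots,y_s$ also appear in the conditioning of \cite[Eq.~(5)]{CS}. They are not conditioned on in the inequalities stated and proved there, and with them the problem has in general no solution; see Section~\ref{sec-example}.}

\section{Computation of the CLMMSE}\label{sec-proof}
Let $\ell=(\ell_0,\ldots,\ell_{k-1})$ be a word of cluster indices. Its length $k$ serves as the time index, and $\ell m$ denotes the word $\ell$ followed by $m$. For a mode $j$, let $\chi_{\ell,j}$ be the indicator of the event
\[
\{\rho(0)=\ell_0,\ldots,\rho(k-1)=\ell_{k-1},\ \theta(k)=j\},
\]
on which every feasible $M_k$ is constant, and put
\[
q_{\ell,j}=E(\chi_{\ell,j}),\qquad X_{\ell,j}(M)=E(\wt x_k\wt x_k'\,\chi_{\ell,j}).
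\]

\subsubsection*{Coupled Riccati equations}
Starting from $Y_{\emptyset,i}=\pi_i\Psi$, define recursively
\begin{align}
K_{\ell,j}&=A_jY_{\ell,j}L_j'\big(L_jY_{\ell,j}L_j'+q_{\ell,j}H_jH_j'\big)^{-1}
\quad\text{if }q_{\ell,j}>0,\qquad K_{\ell,j}=0\quad\text{otherwise},\label{eq-K}\\
Y_{\ell m,i}&=\sum_{j\in S_m:\ q_{\ell,j}>0}p_{ji}\big[(A_j-K_{\ell,j}L_j)Y_{\ell,j}A_j'+q_{\ell,j}G_jG_j'\big].\label{eq-Y}
\end{align}
These are Eqs.~(8) and (7) of \cite{CS}, except that the term $-K_{\ell,j}L_jY_{\ell,j}A_j'$ is misprinted there with a plus sign (the sign is correct in \cite[Eq.~(19)]{CS}). The case $q_{\ell m,i}=0$ needs no separate definition, since every $p_{ji}$ in the sum is then zero.

\begin{theo}[Costa and de Saporta]\label{theo-main}
Under the assumptions of Section~\ref{sec-problem}, the recursion \eqref{eq-K}--\eqref{eq-Y} is well defined, and the feasible gains $M_k^\star=K_{(\rho(0),\ldots,\rho(k-1)),\theta(k)}$ satisfy
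\[
X_{\ell,j}(M^\star)=Y_{\ell,j}\leq X_{\ell,j}(M)
\]
in the positive semidefinite order, for every word $\ell$, every mode $j$ and every feasible $M$. In particular, $M^\star$ solves \eqref{eq-problem} for every $s$.
\end{theo}

\noindent\textbf{Proof.}
Let $\wt x^\star$ and $\wt x$ be the errors produced by $M^\star$ and $M$. We show by induction on the length $k$ of $\ell$ that
\begin{equation}\label{eq-cross}
E(\wt x_k^\star\,\wt x_k'\,\chi_{\ell,j})=Y_{\ell,j}\qquad\text{for every feasible }M.
\end{equation}
For $k=0$ both errors equal $x_0-\bar x$, and both sides are $\pi_j\Psi$. Assume \eqref{eq-cross} at time $k$. It involves only the gains before time $k$, and choosing these to be $M^\star_0,\ldots,M^\star_{k-1}$ shows that $Y_{\ell,j}\geq0$. So the inverse in \eqref{eq-K} exists and $M_k^\star$ is defined.

Fix $(\ell,j)$ with $q_{\ell,j}>0$, drop these subscripts, and let $\bar M$ be the value of $M_k$ on $\{\chi=1\}$. Given the chain, both errors at time $k$ are linear in $x_0-\bar x,w_0,\ldots,w_{k-1}$, hence orthogonal to $w_k$. Therefore \eqref{eq-error}, \eqref{eq-cross} and $GH'=0$ give
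\begin{equation}\label{eq-step}
\begin{aligned}
E(\wt x_{k+1}^\star\wt x_{k+1}'\,\chi)
&=(A-KL)Y(A-\bar ML)'+q\,(G-KH)(G-\bar MH)'\\
&=(A-KL)YA'+q\,GG'+\underbrace{\big[K(LYL'+qHH')-AYL'\big]}_{=\,0\text{ by \eqref{eq-K}}}\bar M'.
\end{aligned}
\end{equation}
Next, $\chi_{\ell m,i}=\sum_{j\in S_m}\chi_{\ell,j}\mathbf 1_{\{\theta(k+1)=i\}}$. As $\theta$ is Markov and independent of $(x_0,w)$, every integrable function $Z$ of $x_0,w,\theta(0),\ldots,\theta(k)$ thus satisfies
\begin{equation}\label{eq-markov}
E(Z\chi_{\ell m,i})=\sum_{j\in S_m:\ q_{\ell,j}>0}p_{ji}\,E(Z\chi_{\ell,j}).
\end{equation}
For $Z=\wt x_{k+1}^\star\wt x_{k+1}'$ the right hand side is $Y_{\ell m,i}$, by \eqref{eq-step} and \eqref{eq-Y}. This proves \eqref{eq-cross}.

Taking $M=M^\star$ in \eqref{eq-cross} gives $X_{\ell,j}(M^\star)=Y_{\ell,j}=Y_{\ell,j}'$. For any feasible $M$ it then gives
\begin{equation}\label{eq-gap}
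0\leq E\big((\wt x_k-\wt x_k^\star)(\wt x_k-\wt x_k^\star)'\chi_{\ell,j}\big)
=X_{\ell,j}(M)-Y_{\ell,j}-Y_{\ell,j}'+Y_{\ell,j}=X_{\ell,j}(M)-Y_{\ell,j}.
\end{equation}
Finally, for $\ell$ of length $s$ and $q_{\ell,j}>0$, the cost in \eqref{eq-problem} equals $\operatorname{tr}X_{\ell,j}(M)/q_{\ell,j}$ on $\{\chi_{\ell,j}=1\}$, so $M^\star$ minimizes it.
\hfill$\Box$

\section{Further properties of the CLMMSE}\label{sec-properties}
We keep the assumptions of Section~\ref{sec-problem} and write $\wh x^\star$ for the estimate produced by $M^\star$.

\subsection{Excess error and refinement of the clusters}
Summing the traces in \eqref{eq-gap} over all modes and all words of length $k$ yields, for every feasible $M$,
\[
E(\|\wt x_k\|^2)=\sum_{\ell,j}\operatorname{tr}Y_{\ell,j}+E(\|\wh x_k-\wh x_k^\star\|^2).
\]
The optimal estimate is therefore almost surely unique. The identity also quantifies the ordering of filters observed in \cite{CS}. The optimal gains for a partition are feasible for any finer one, so refining the clusters lowers the mean square error by exactly the mean square distance between the two optimal estimates.

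\subsection{General linear estimators}
As in \cite[Section~4.4]{CS}, let $z_{k+1}=F_kz_k+B_ky_k$ be an estimator of the state, where $F_k$ and $B_k$ are functions of $(\rho(0),\ldots,\rho(k-1),\theta(k))$. We take $z_0$ deterministic. Then
\begin{equation}\label{eq-general}
E\big((x_k-z_k)(x_k-z_k)'\chi_{\ell,j}\big)=Y_{\ell,j}+E\big((\wh x_k^\star-z_k)(\wh x_k^\star-z_k)'\chi_{\ell,j}\big),
\end{equation}
so $\wh x_k^\star$ is the unique optimal estimate in this larger class as well.

To prove it we use orthogonality, as is done for one cluster in \cite{CostaTuesta03,CFM05}. With zero gains, $\wh x_k$ is a function of the chain alone. Since $E(\wt x_k^\star\,|\,\theta)=0$, identity \eqref{eq-cross} with $M=0$ reads $E(\wt x_k^\star x_k'\chi_{\ell,j})=Y_{\ell,j}$. Given the chain, $w_k$ is orthogonal to $x_k$, $z_k$ and $\wt x_k^\star$. In the notation of \eqref{eq-step}, with $F$ the value of $F_k$ on $\{\chi=1\}$, we obtain in turn
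\begin{align*}
E(\wt x_{k+1}^\star y_k'\,\chi)&=(A-KL)YL'-qKHH'=0,\\
E(\wt x_{k+1}^\star z_{k+1}'\,\chi)&=(A-KL)\,E(\wt x_k^\star z_k'\,\chi)\,F'.
\end{align*}
The moments $E(\wt x_k^\star z_k'\chi_{\ell,j})$ vanish at $k=0$, hence at every $k$ by \eqref{eq-markov}. This applies in particular to $z=\wh x^\star$, which has the required form. Expanding $x_k-z_k=\wt x_k^\star+(\wh x_k^\star-z_k)$ gives \eqref{eq-general}.

\section{Illustrative example}\label{sec-example}
Take one mode, $A=L=H=1$ and $G=0$, with $x_0,w_0,w_1,\ldots$ independent standard normal variables. Here feasible gains are constants, $M_0^\star=1/2$ and $\wt x_1=(1-M_0)x_0-M_0w_0$. Thus
\[
E(\wt x_1^\star\wt x_1)=\tfrac12(1-M_0)+\tfrac12M_0=\tfrac12,
\qquad
E(\wt x_1^2)=\tfrac12+2\big(M_0-\tfrac12\big)^2,
\]
in agreement with \eqref{eq-cross} and \eqref{eq-gap}. The same system justifies the three changes made to the statement in \cite{CS}.

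\emph{Tacit hypotheses.} The recursion gives $M_1^\star=1/3$ and $Y=1/3$ at time $2$, while $\wt x_2^\star=(x_0-w_0-w_1)/3$. If we allowed $w_1=w_0$, the second moment of this error would be $5/9$. If we took two identical modes and let $\theta(0)=1$ exactly when $|x_0|\leq1$, we would have $X_{\emptyset,1}<\pi_1\Psi$. So neither whiteness nor the independence of $x_0$ and $\theta$ can be omitted.

\emph{Conditioning on the outputs.} We have
\[
E(\wt x_1^2\,|\,y_0,y_1)=\tfrac13+\big(\tfrac13(y_0+y_1)-M_0y_0\big)^2 .
\]
The ratio $(y_0+y_1)/(3y_0)$ has full support on the real line. Given two distinct constants $M_0$, each is therefore strictly better than the other with positive probability, and no feasible gain minimizes this cost almost surely.

\emph{The sign.} With a plus sign in \eqref{eq-Y} we would get $Y=3/2$ at time $1$, whereas $E((\wt x_1^\star)^2)=1/2$.

\section{Concluding remarks}
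The solution of the coupled Riccati equations is the cross moment of the optimal error with the error of every feasible observer, and Theorem~\ref{theo-main} follows at once from this fact. The system matrices enter the induction through the cancellation \eqref{eq-step}, and the clusters and transition probabilities through the averaging \eqref{eq-markov}. The argument treats each fixed partition and does not address the question, raised in \cite{CS}, of which partition of a given size is best.

\end{document}
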